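# The Necessity of Low Order Interactions under Unit Randomized Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Many experiments on networks assign treatments independently across units. Under arbitrary neighborhood interference, such an experiment needs a population exponential in the network degree $d$ to estimate the total treatment effect. Cortez, Eichhorn and Yu showed that a polynomial population suffices when the treatments of neighbors interact only at low order. We ask which other assumptions would suffice.

We study arbitrary convex or binary models of bounded outcomes in which the analyst does not know which neighbors matter. For every such model, the limiting minimax error is a step function of the population size that drops only at integer powers of $d$, and a reweighting of their estimator attains it. If the model is also closed under fixing a neighbor's treatment, then consistent estimation from a polynomial population is possible if and only if the order of interactions is bounded. For binary outcomes, the only alternative is an exponential population. When the treatment probability is not $1/2$, even reaching each fixed accuracy with a polynomial population forces the outcomes to be uniformly close to low order polynomials. Finally, we locate the exact amount of misspecification that can be tolerated. Suppose the outcomes are within $e^{-\omega(\beta)}$ of order $\beta$ for every $\beta$, with $\omega$ regular. Then polynomial populations suffice when $\sum_\beta\omega(\beta)/\beta^2$ diverges, and exponential ones are needed when it converges.

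## 1 Introduction

A platform deciding whether to launch a feature, or an agency deciding whether to adopt a program, wants to compare treating everyone with treating no one. The difference in average outcomes is the *total treatment effect* (TTE). The available evidence is often a unit randomized experiment, in which each of $n$ people is treated independently with probability $p$. If outcomes depend on the treatments of $d$ neighbors, almost nobody in this experiment experiences either of the two policies. The Horvitz–Thompson estimator waits for those who do, and so needs $n=e^{\Theta(d)}$ [1, 24].

Cortez, Eichhorn and Yu [5] found a way around this. If each outcome is a polynomial of degree at most $\beta$ in the treatments, their estimator, SNIPE, is unbiased with variance $O(d^{\beta+2}/n)$. They proposed the order $\beta$ as a measure of how difficult an interference model is.

Their result shows that low order is sufficient. However, low order is only one of many assumptions that a practitioner might make. Outcomes could be monotone, have diminishing returns, follow threshold rules, or vary smoothly. Some of these assumptions, paired with a suitable nonlinear estimator, might work equally well. To settle whether order is the right measure, one has to consider all models and all estimators at once. We do so, under closure conditions stated in Section 3. Our results are as follows.

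1. **A classification of models.** Each model has explicit constants $\varepsilon_0\ge\varepsilon_1\ge\cdots$ such that the minimax error tends to $\varepsilon_k$ when $d^{k+1}\ll n\ll d^{k+2}$. A reweighted SNIPE estimator of order $k$ attains this limit (Theorem 1). A finite sample version holds with an absolute constant (Theorem 2).

2. **Low order is necessary.** Call a model *hereditary* if it is closed under fixing a neighbor's treatment. Such a model admits consistent estimation from a population polynomial in $d$ if and only if its order is bounded. The order alone then determines the rate (Theorem 3). For binary outcomes, unbounded order forces an exponential population (Theorem 4).

3. **Approximately low order is necessary for approximate estimation.** Suppose that $p\ne1/2$ and that each fixed accuracy can be reached with a polynomial population. Then a hereditary model is uniformly approximable by low order polynomials, over all treatment assignments and all neighborhood sizes (Theorem 5).

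4. **A sharp threshold for misspecification.** We determine how fast the error of these approximations must decay in order to guarantee a polynomial population (Theorem 6).

| Model | Earlier upper bound | This paper |
|---|---|---|
| Any model | $e^{O(d)}$ [1] | $O(d)$, $\Theta(d^{k+1})$ for an integer $k$, or superpolynomial |
| Hereditary, order $\beta$ | $O(d^{\beta+2})$ [5] | $\Theta(d^{\beta+1})$ |
| Hereditary, binary, unbounded order | $e^{O(d)}$ | $e^{\Theta(d)}$ |
| Within $e^{-\omega(\beta)}$ of order $\beta$ | $e^{O(d)}$ | Polynomial if $\sum\omega(\beta)/\beta^2=\infty$, otherwise $e^{\Theta(d)}$ |

*Table 1. Population needed for a fixed accuracy, with $p\neq1/2$ fixed. The first row excludes countably many accuracies. The other rows concern sufficiently small errors.*

## 2 Related Literature

Some restriction on interference is needed to estimate the TTE at all [2]. Much of the literature proposes a restriction and builds an estimator for it. Examples are exposure mappings [1], additivity [23], and low order interactions [5]. The Riesz framework [8] constructs unbiased estimators for a given linear model.

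The closest work is [5], whose lower bound of $\Omega(1/(np^\beta))$ concerns the order-$\beta$ model and does not grow with $d$. Eichhorn, Khan, Ugander and Yu [7] extend SNIPE to other designs and bound its bias by the omitted coefficients. Li and Wager [15] use the first order estimator for the derivative of the mean outcome in $p$. Peng, Ye and Zheng [20] derive related estimators from Taylor expansions under smoothness assumptions. We use this Taylor interpretation. To our knowledge, earlier work does not characterize the models under which estimation is possible.

Another line of work optimizes the design under arbitrary neighborhood interference [12, 13, 14]. The conflict graph design [13] achieves variance $O(d^2/n)$ by correlating treatments. Our lower bounds therefore describe the cost of independent assignment in particular.

Several of our tools are classical. The duality in Lemma 2 comes from optimal recovery [17], and its statistical use follows Donoho [6] and Polyanskiy and Wu [21]. We also use Minsky–Papert symmetrization [18] and the variance drop inequality [16]. Our integer exponents resemble the information exponent of single index models [3]. Theorem 5 is a stability result in the spirit of Hyers [10]; see [4] for the dependence of such results on dimension. Theorem 6 rests on the Denjoy–Carleman theorem [22] and a construction of Ingham [11].

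## 3 Model

### 3.1 Causal Network

The units are the vertices $[n]$ of a known directed graph $G$ with self-loops. The in-neighborhood of $i$ is $\mathcal N_i$. We say that $G$ has maximum degree $d$ if all in-degrees and out-degrees are at most $d$.

### 3.2 Potential Outcomes Model

A *model* is a family $\mathcal F=\bigcup_{m\ge0}\mathcal F_m$, where $\mathcal F_m$ is a set of functions $\{0,1\}^m\to[0,1]$. The potential outcomes are deterministic:
$$Y_i(\mathbf z)=f_i(\mathbf z_{\mathcal N_i}),\qquad f_i\in\mathcal F_{|\mathcal N_i|}.$$
The functions $f_i$ are unknown and may all differ. We identify each function with its multilinear polynomial. The *order* of $\mathcal F$ is the supremum of the degrees of its members, and may be infinite.

The next two assumptions are in force throughout.

**Assumption 1 (Unlabeled Neighbors).** Each $\mathcal F_m$ contains the constants $0$ and $1$. The model is closed under permuting arguments and under adding an argument that the function ignores.

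Thus the graph says who may influence a unit, but not who actually does.

**Assumption 2 (Convex or Binary).** Either every $\mathcal F_m$ is convex, or every function in $\mathcal F$ takes values in $\{0,1\}$.

Some condition of this kind is needed, since otherwise the digits of one noiseless outcome could encode the whole function. Theorems 3–5 use one more assumption.

**Assumption 3 (Hereditary).** Fixing an argument of a function in $\mathcal F_m$ to $0$ or $1$ gives a function in $\mathcal F_{m-1}$.

In words, the model stays valid if a neighbor's treatment is settled outside the experiment.

#### 3.2.1 Examples

Each of the following satisfies all three assumptions.

**Example 1.** The functions of degree at most $\beta$ form the model of [5], with bounded outcomes. One may further require monotonicity, nonnegative coefficients, or binary values.

**Example 2.** The *threshold model* consists of the functions $\mathbb I(\sum_jw_jz_j\ge\theta)$ with $w_j\ge0$. The *saturation model* consists of the monotone submodular functions.

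**Example 3.** Let $\operatorname{dist}_\beta(f)$ be the distance from $f$ to the polynomials of degree at most $\beta$, in the supremum norm on $\{0,1\}^m$. For $\omega:[1,\infty)\to[0,\infty)$, the *approximately low order model* is
$$\mathcal F^\omega=\{f:\operatorname{dist}_\beta(f)\le e^{-\omega(\beta)}\text{ for all integers }\beta\ge1\}.$$

### 3.3 Causal Estimand and Randomized Design

Write $\tau(f)=f(\mathbf 1)-f(\mathbf 0)$, so that $\mathrm{TTE}=\frac1n\sum_i\tau(f_i)$. Unless stated otherwise, the $z_j$ are independent Bernoulli$(p)$ variables, with $p\in(0,1)$ fixed. We set $v=p(1-p)$.

The *error* of an estimator on $G$ is its root mean squared error, maximized over the $f_i$. Let $R(G)$ be the infimum of the error over all estimators. Let $R(n,d)$ be the maximum of $R(G)$ over graphs with $n$ units and maximum degree $d$. The population needed for accuracy $\varepsilon$ is
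$$n^*(d,\varepsilon)=\min\{n_0:R(n,d)\le\varepsilon\text{ for all }n\ge n_0\}.$$
We call $\mathcal F$ *polynomially estimable* if, for each $\varepsilon>0$, $n^*(d,\varepsilon)$ is bounded by a polynomial in $d$. The polynomial may depend on $\varepsilon$.

## 4 Estimator

The *curve* of a function $f$ is its mean under Bernoulli$(t)$ treatment. We expand it around $p$:
$$h_f(t)=f(t,\dots,t)=\sum_rJ_r(f)\,(t-p)^r.$$
Then $\tau(f)=\sum_rg_rJ_r(f)$, where $g_r=(1-p)^r-(-p)^r$.

### 4.1 Building Intuition with Two Relevant Neighbors

Suppose each outcome is $0$, $1$, $z_j$ or $z_jz_l$, for unknown neighbors $j$ and $l$. Compare two populations. The first mixes the types $z_jz_l$ and $1$ in the ratio $1:p^2$. The second mixes $z_j$ and $0$ in the ratio $2p:(1-p)^2$. Their average curves differ by $(t-p)^2/(1+p^2)$. They therefore share $J_0$ and $J_1$, while their total effects differ by $(1-2p)/(1+p^2)$.

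Now choose the relevant neighbors at random. The treated fraction of a neighborhood is $p+O(d^{-1/2})$, so the expected outcomes given $\mathbf z$ differ by only $O(1/d)$. Telling the populations apart takes about $d^2$ independent observations. If the units form cliques whose members respond alike, this means $n\approx d^3$. Below that size, the experiment effectively reveals only $J_0$ and $J_1$.

### 4.2 Reweighted SNIPE

For weights $a=(a_*,a_0,\dots,a_k)$, define the order-$k$ estimator
$$\widehat{\mathrm{TTE}}_a=a_*+\frac1n\sum_{i=1}^nY_i\sum_{S\subseteq\mathcal N_i,\ |S|\le k}a_{|S|}\prod_{j\in S}\frac{z_j-p}{v}.$$
SNIPE is the choice $a_*=0$, $a_r=g_r$. The smallest worst-case bias at order $k$ is
$$\varepsilon_k=\min_a\ \sup_{f\in\mathcal F}\Big|\tau(f)-a_*-\sum_{r=0}^ka_rJ_r(f)\Big|.\tag{1}$$
Lemma 2 shows that the minimum is attained. It also shows that $2\varepsilon_k$ is the supremum of the difference in $\tau$ between two mixtures that share $J_0,\dots,J_k$. In Section 4.1 this gives
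$$\varepsilon_0=\frac12,\qquad\varepsilon_1=\frac{|1-2p|}{2(1+p^2)},\qquad\varepsilon_2=0.$$

## 5 Estimability under Bernoulli Design

Our first theorem shows that the numbers in (1) determine what any estimator can achieve with a polynomial population. All proofs are in the appendices.

**Theorem 1 (Classification).** *Fix $k\ge0$ and $\delta>0$. There are $C,c>0$, depending only on $\mathcal F,p,k,\delta$, with the following properties.*

*(a) If $n\ge Cd^{k+1}$, the estimator with the weights from (1) has error at most $\varepsilon_k+\delta$ on every graph of maximum degree $d$.*

*(b) If $Cd\le n\le cd^{k+2}$, then $R(n,d)\ge\varepsilon_k-\delta$.*

*(c) If $C\le n\le cd^{k+1}$, then $R(G)\ge\varepsilon_k-\delta$ for every graph whose in-degrees are all at least $d$.*

Hence $R(n,d)\to\varepsilon_k$ whenever $d^{k+1}\ll n\ll d^{k+2}$. Moreover,
$$n^*(d,\varepsilon)=\Theta(d^{k+1})\qquad\text{for }\varepsilon_k<\varepsilon<\varepsilon_{k-1},$$
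and $n^*(d,\varepsilon)$ is superpolynomial for $\varepsilon<\lim_k\varepsilon_k$. In particular, **a model is polynomially estimable if and only if $\varepsilon_k\to0$.** By part (c), no $d$-regular graph saves more than one factor of $d$.

For the threshold and saturation models, $\varepsilon_k=1/2$ for every $k$. Indeed, $z_1\cdots z_m$ and $1-\prod_{j\le m}(1-z_j)$ both have $\tau=1$, while their coefficients $J_r$ tend to those of a constant as $m\to\infty$. With any polynomial population, no estimator asymptotically improves on the guess $1/2$.

The constants in Theorem 1 depend on the model. The next result has no such dependence.

**Theorem 2 (Finite Samples).** *There is an absolute constant $C$ such that the following holds for every model, every $p$, and all $n\ge D>d$. Some reweighted SNIPE estimator of order at most $\log(n/D)/\log(D/d)$ has error at most*
$$C\big(R(n,D)+\sqrt{D/n}\big)$$
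*on every graph with $n$ units and maximum degree $d$.*

For example, up to the constant and the additive term, order $\log_2n$ achieves at degree $d$ whatever any estimator achieves at degree $2d$.

### 5.1 Low Order is Necessary

For finite $\beta\ge1$, let $\beta_p$ be the largest $r\le\beta$ with $g_r\ne0$. Thus $\beta_p=\beta$, except that $\beta_p=\beta-1$ when $p=1/2$ and $\beta$ is even.

**Theorem 3 (Necessity).** *Let $\mathcal F$ be hereditary, with order $1\le\beta\le\infty$. The following hold when $d$ and $n/d$ are sufficiently large, with constants independent of $n$ and $d$.*

*(a) If $\beta<\infty$, then $R(n,d)^2=\Theta(\min\{1,d^{\beta_p+1}/n\})$.*

*(b) Fix an odd integer $r\le\beta$, and allow independent treatments with arbitrary probabilities $p_1,\dots,p_n$, chosen with knowledge of the graph. Then $R(n,d)^2\ge c_r\min\{1,d^{r+1}/n\}$. Also, $R(G)^2\ge c_r\min\{1,d^r/n\}$ for every graph whose in-degrees are all at least $d$. Here $c_r>0$ does not depend on the probabilities.*

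If $\beta=\infty$, part (b) applies to every odd $r$. No unit randomized design then gives consistent estimation with $n$ polynomial in $d$. If $\beta<\infty$, part (a) closes the gap in $d$ left by [5]. It also shows that any further hereditary assumption that preserves the order changes only the constant.

For binary outcomes, such as clicks or purchases, nothing lies between SNIPE and Horvitz–Thompson.

**Theorem 4 (Binary Dichotomy).** *Let $\mathcal F$ be hereditary and binary, with order $\beta\ge1$. For all sufficiently small $\varepsilon$, as $d\to\infty$,*
$$n^*(d,\varepsilon)=\begin{cases}\Theta(d^{\beta_p+1}/\varepsilon^2)&\text{if }\beta<\infty,\\ e^{\Theta(d)}&\text{if }\beta=\infty.\end{cases}$$

A binary function of degree $\beta$ depends on at most $\beta2^{\beta-1}$ arguments [19]. So the first case occurs exactly when a bounded number of neighbors matter to each unit. For the second case, we use Ramsey's theorem to find symmetric functions inside the model, and then study their spectrum.

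### 5.2 Model Misspecification

A convex model can be polynomially estimable without having finite order, because the exponent may grow as $\varepsilon\to0$. Such a model must still be close to low order.

**Theorem 5 (Approximate Necessity).** *Let $\mathcal F$ be hereditary and let $p\ne1/2$.*

*(a) If $\mathcal F$ is polynomially estimable, then $\sup_{f\in\mathcal F}\operatorname{dist}_\beta(f)\to0$ as $\beta\to\infty$.*

*(b) If $\mathcal F$ is also closed under replacing an argument $z_j$ by $1-z_j$, then for every $k$,*
$$\sup_{f\in\mathcal F}\operatorname{dist}_k(f)\le C_p\,\varepsilon_k\log\frac{k+2}{\varepsilon_k},$$
*where the right side is read as zero if $\varepsilon_k=0$.*

The hypothesis concerns a single contrast between two assignments. The conclusion controls all $2^m$ assignments, uniformly in $m$.

The converse of part (a) fails, because the approximation must also be fast enough. The next theorem says exactly how fast.

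**Theorem 6 (Misspecification Threshold).** *Let $\omega$ be nondecreasing, with $y\mapsto\omega(e^y)$ convex.*

*(a) If $\sum_\beta\omega(\beta)/\beta^2=\infty$, then $\mathcal F^\omega$ is polynomially estimable.*

*(b) Otherwise, $n^*(d,\varepsilon)=e^{\Theta(d)}$ for $\mathcal F^\omega$ and all sufficiently small $\varepsilon$.*

An approximation error of $\exp(-\beta/(1+\log\beta))$ permits polynomial populations. An error of $\exp(-\beta/(2+\log\beta)^2)$, or of $\exp(-\beta^{0.99})$, requires exponential ones.

## 6 Conclusions and Future Work

Under unit randomized design, the order of interactions determines which hereditary models can be estimated consistently from polynomial populations, and at what rate. Beyond finite order, reweighted SNIPE remains optimal, and the tolerable misspecification has a sharp boundary. Three questions remain.

**Balanced designs.** We have not proved Theorem 5 for $p=1/2$. Its proof iterates a contraction with ratio $p/(1-p)$. The other theorems hold for every $p$.

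**Labeled neighbors.** Assumption 1 excludes models that prescribe the role of each neighbor, such as exposure mappings with known weights. It also treats a unit's own assignment like any other argument. A classification that uses such labels would be useful.

**Limited correlation.** Correlated designs avoid our lower bounds [13]. It would be interesting to know how much correlation a given model requires.

## Appendix A. Four Lemmas

We use the dual pair of norms
$$\|a\|_d^2=\sum_{r=0}^da_r^2\binom drv^{-r},\qquad |x|_d^2=\sum_{r=0}^d|x_r|^2\binom dr^{-1}v^r.$$
For a function $u$ of at most $d$ arguments, we write $|u|_d$ for $|(J_r(u))_r|_d$.

**Lemma 1 (Mean and Variance).** *On a graph of maximum degree $d$, $\widehat{\mathrm{TTE}}_a$ has mean $a_*+\frac1n\sum_i\sum_ra_rJ_r(f_i)$ and variance at most $d\|a\|_d^2/n$.*

*Proof.* The functions $\chi_S=\prod_{j\in S}\big((z_j-p)/v\big)$ are orthogonal, with $\mathbb E\chi_S^2=v^{-|S|}$. We have $f=\sum_S\mathbb E[f\chi_S]\prod_{j\in S}(z_j-p)$. Setting every $z_j=t$ gives $J_r(f)=\sum_{|S|=r}\mathbb E[f\chi_S]$, which proves the formula for the mean.

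Let $X_i$ be $Y_i$ times its weight, so that $\mathbb EX_i^2\le\|a\|_d^2$. Expand each $X_i$ in the basis $\chi_S$. A nonempty $S$ lies in at most $d$ neighborhoods. Applying Cauchy–Schwarz to each coefficient gives $\operatorname{Var}(\sum_iX_i)\le d\sum_i\operatorname{Var}(X_i)$. ∎

Taking $a_*=0$ and $a_r=g_r$ for all $r\le d$ shows that $n^*(d,\varepsilon)\le e^{O(d)}/\varepsilon^2$ in every model.

**Lemma 2 (Duality).** *Let $K$ be a nonempty convex subset of a real vector space. Let $\tau,L_0,\dots,L_k$ be linear functionals, with $\tau$ bounded on $K$. Then*
$$\min_a\sup_{f\in K}\Big|\tau(f)-a_*-\sum_ra_rL_r(f)\Big|=\frac12\sup\{\tau(f)-\tau(f'):f,f'\in K,\ L(f)=L(f')\}.$$

*Proof.* The triangle inequality gives "$\ge$" for every $a$. For the converse, define $\phi(x)=\sup\{\tau(u):u\in K-K,\ L(u)=x\}$. This function is finite and concave on $L(K-K)$. That set is symmetric, convex and finite dimensional, so it contains $0$ in its relative interior.

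Hence $\phi$ has a supergradient $(a_r)$ at $0$. This means that $\tau(u)-\sum_ra_rL_r(u)\le\phi(0)$ on $K-K$. So the values of $\tau-\sum_ra_rL_r$ on $K$ lie in an interval of length $\phi(0)$. Take $a_*$ to be its midpoint. ∎

For a function $u$ of $m\le d$ arguments, let $u^{(d)}(\mathbf z)$ be the average of $u(z_{j_1},\dots,z_{j_m})$ over all tuples of distinct indices in $[d]$. This operation preserves the curve. By Assumption 1, it maps $\operatorname{conv}\mathcal F_m$ into $\operatorname{conv}\mathcal F_d$. Let $e_r$ denote the $r$th elementary symmetric polynomial.

**Lemma 3 (Symmetrization).** *If $h_u(t)=\sum_rb_r(t-q)^r$, then*
$$u^{(d)}(\mathbf z)=\sum_rb_r\binom dr^{-1}e_r(\mathbf z-q\mathbf 1).$$
*Under Bernoulli$(p)$ design, $\mathbb E|u^{(d)}|^2=|u|_d^2$. Under any independent design whose $d$ probabilities average to $q$, $\mathbb E\,e_r(\mathbf z-q\mathbf 1)^2\le C_rd^r$.*

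*Proof.* Both sides of the identity are symmetric, multilinear, and have the same curve. Such a polynomial is determined by its curve, because $e_j(\mathbf z)$ has curve $\binom djt^j$. The second claim follows by orthogonality with $q=p$.

For the last claim, put $P_j=\sum_l(z_l-q)^j$. By Newton's identities, $e_r(\mathbf z-q\mathbf 1)$ is a fixed linear combination of products $P_{j_1}\cdots P_{j_s}$ with $j_1+\dots+j_s=r$. For $j\ge2$ we have $|P_j|\le d\le d^{j/2}$. Since $\mathbb EP_1=0$, Hoeffding's inequality bounds each moment of $P_1/\sqrt d$ by a constant. ∎

**Lemma 4 (Testing).** *Suppose $G$ has $N$ disjoint groups of equal size, covering a fraction $\nu$ of the units, and that the members of group $l$ share an in-neighborhood of size $d_l$. Let $f_l^0,f_l^1\in\operatorname{conv}\mathcal F_{d_l}$ and $u_l=f_l^1-f_l^0$. For any design and any $\eta\in(0,1)$,*
$$R(G)\ge\frac{\nu(1-\eta)}2\,\Big|\frac1N\sum_l\tau(u_l)\Big|\,\Big(1-\frac\pi\eta\Big(\sum_l\mathbb Eu_l^2\Big)^{1/2}\Big)-\frac1{\sqrt N}.$$

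*Proof.* We define priors indexed by $b\in\{0,1\}$. Units outside the groups have outcome zero. All members of group $l$ receive the same random function, drawn independently across groups.

In the convex case, this function is $(1-\eta)f_l^b+\eta B_l$, where the constant $B_l$ has density $2\sin^2(\pi x)$ on $[0,1]$. In the binary case, it is $0$ or $1$ with probability $\eta/2$ each. Otherwise it is drawn from a distribution on $\mathcal F_{d_l}$ with mean $f_l^b$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Given $\mathbf z$, the two laws of the outcome of group $l$ satisfy $H^2\le\pi^2u_l^2/\eta^2$. In the convex case, this holds because the derivative of $\sqrt2\sin(\pi x)$ has $L^2[0,1]$ norm $\pi$. In the binary case, both success probabilities lie in $[\eta/2,1-\eta/2]$, which gives $H^2\le u_l^2/\eta$.

Since $H^2$ is subadditive over independent coordinates, the total variation distance $V$ between the two laws of the data is at most $\frac\pi\eta(\sum_l\mathbb Eu_l^2)^{1/2}$.

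Under prior $b$, the TTE has mean $\tau_b=\nu(1-\eta)N^{-1}\sum_l\tau(f_l^b)$ and variance at most $1/N$. Every estimator $T$ satisfies
$$\mathbb E_0(T-\tau_0)^2+\mathbb E_1(T-\tau_1)^2\ge\tfrac12(1-V)(\tau_1-\tau_0)^2.$$
The triangle inequality in $L^2$ and the bound $\sqrt{1-V}\ge1-V$ finish the proof. ∎

We use two choices of groups. On any graph we may take *singletons*, with $N=n$ and $\nu=1$. Alternatively, we take the graph of $N=\lfloor n/d\rfloor$ disjoint *cliques* of size $d$, with the remaining units isolated. For $n\ge d$, this has $\nu\ge\max\{1/2,1-d/n\}$.

## Appendix B. Proof of Theorem 1

By Lemma 1, the weights from (1) give bias at most $\varepsilon_k$ and variance $O(d^{k+1}/n)$. This proves (a).

For the lower bounds, we may assume $\varepsilon_k>\delta$. Apply Lemma 2 to the convex hull of the curves of $\mathcal F$. It gives two finite mixtures, which after adding ignored arguments are functions $f^0,f^1\in\operatorname{conv}\mathcal F_m$ for one fixed $m$. Their difference $u$ satisfies
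$$J_0(u)=\dots=J_k(u)=0,\qquad\tau(u)\ge2\varepsilon_k-\delta.$$
Only the terms with $k<r\le m$ contribute to $|u|_d$. So there is a constant $A$ with $|u|_d^2\le Ad^{-(k+1)}$ for all $d\ge m$.

Apply Lemma 4 to the symmetrizations of $f^0$ and $f^1$, using cliques for (b) and singletons for (c). In both cases Lemma 3 gives $\sum_l\mathbb Eu_l^2\le Ac$. Also, $N\ge C-1$ and $\nu\ge1-1/C$. The minimax error is therefore at least
$$(1-1/C)(1-\eta)(\varepsilon_k-\delta/2)\big(1-\pi\sqrt{Ac}/\eta\big)-(C-1)^{-1/2}.$$
Choose $\eta$ small, then $c$ small, then $C$ large. The hypotheses imply $d^{k+1}\ge C/c$, so these choices also ensure $d\ge m$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 5.** *Let $n\ge D$ and $N=\lfloor n/D\rfloor$. There are $\Delta\in[0,2]$ and weights $a$ of order $D$ such that*
$$R(n,D)\ge\frac\Delta{16}-\frac1{\sqrt N},\qquad\|a\|_D\le4\pi\Delta\sqrt N,\qquad\sup_{f\in\mathcal F_D}\Big|\tau(f)-a_*-\sum_ra_rJ_r(f)\Big|\le\frac\Delta2.$$

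*Proof.* Put $K=\operatorname{conv}\mathcal F_D$ and $s=1/(4\pi\sqrt N)$. Let
$$\Delta=\sup\{\tau(u):u\in K-K,\ |u|_D\le s\}.$$
Lemmas 3 and 4, with cliques and $\eta=1/2$, give the first inequality.

Next apply Lemma 2 to the set of pairs $(f,x)$ with $f\in K$ and $|x|_D\le s/2$, using $L_r(f,x)=J_r(f)+x_r$. We obtain weights such that
$$\Big|\tau(f)-a_*-\sum_ra_r\big(J_r(f)+x_r\big)\Big|\le\Delta/2$$
for all such pairs. Taking $x=0$ gives the third inequality. Comparing $x$ with $-x$ and maximizing gives $\|a\|_D\,s/2\le\Delta/2$, which is the second. ∎

To prove the theorem, truncate these weights at $k=\lfloor\log(n/D)/\log(D/d)\rfloor$, so that $(d/D)^{k+1}\le1/N$. Note that $\binom dr\le(d/D)^r\binom Dr$. For $f\in\mathcal F$ with at most $d$ arguments, Cauchy–Schwarz then gives
$$\Big|\sum_{r>k}a_rJ_r(f)\Big|=\Big|\mathbb E\Big[f\sum_{|S|>k}a_{|S|}\chi_S\Big]\Big|\le(d/D)^{(k+1)/2}\|a\|_D\le4\pi\Delta.$$
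The bias is thus at most $(4\pi+1/2)\Delta$. By Lemma 1, the standard deviation is at most $\sqrt{d/n}\,\|a\|_D\le4\pi\Delta$. Finally, $\Delta\le16\big(R(n,D)+\sqrt{2D/n}\big)$. ∎

## Appendix D. Proof of Theorem 3

The upper bound in (a) follows from Lemma 1 applied to SNIPE, or from the zero estimator.

For the lower bounds, fix a finite $r$ with $1\le r\le\beta$. Some function in $\mathcal F$ has a nonzero coefficient on a monomial of degree $m\ge r$. Fixing all other arguments to zero gives a function in $\mathcal F_m$ of degree $m$. Its top coefficient is the difference of the top coefficients of its two restrictions in the last argument. So one of these restrictions has degree $m-1$.

Repeating this, we find $\phi_j\in\mathcal F_j$ of degree $j$ for each $1\le j\le r$. Put $\phi_0=1$. The curve of $\phi_j$ has degree exactly $j$, so these curves form a basis of the polynomials of degree at most $r$.

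The coefficients of $(t-q)^r$ in this basis are bounded uniformly over $q\in[0,1]$. Separate them by sign, and assign any unused mixture weight to the zero function. We obtain $\gamma>0$ such that, for all $q,s\in[0,1]$, the polynomial $s\gamma(t-q)^r$ is the curve of a difference of two members of $\operatorname{conv}\mathcal F_r$.

For group $l$, take $q=q_l$ to be the average treatment probability in its neighborhood, and symmetrize. By Lemma 3,
$$\mathbb Eu_l^2\le C_r's^2d^{-r},\qquad\tau(u_l)=s\gamma\big((1-q_l)^r-(-q_l)^r\big).$$
For (a), take $r=\beta_p$, so that $\tau(u_l)=s\gamma g_r$ with $g_r\neq0$. For (b), $r$ is odd, so $\tau(u_l)\ge s\gamma2^{1-r}$ whatever the value of $q_l$.

Apply Lemma 4 with $\eta=1/2$ and $s=\min\{1,c\sqrt{d^r/N}\}$, for a small constant $c$. The error is at least $c's-N^{-1/2}$. This exceeds $c's/2$ once $d$ and $N$ are large. Cliques and singletons give the stated bounds. ∎

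## Appendix E. Proof of Theorem 4

The case $\beta<\infty$ follows from Theorem 3, and the exponential upper bound follows from Lemma 1. Let $\beta=\infty$. We show that $R(n,d)$ is bounded below by a positive constant at $n=\lfloor e^{cd}\rfloor$, for some $c>0$ and all large $d$.

**Finding symmetric functions.** Huang's theorem [9] states that a binary function of degree $b$ has an input at which at least $\sqrt b$ single-coordinate flips change its value. At least half of these coordinates have the same value at that input. Fix all the other coordinates at their values in that input. We obtain functions in $\mathcal F_M$, with $M$ arbitrarily large, whose value at $\mathbf 0$ (or at $\mathbf 1$) differs from their value at every adjacent input.

Fix $m$. Color each set of at most $m$ coordinates by the value obtained on flipping that set from this input. Apply Ramsey's theorem successively to sets of sizes $1,\dots,m$. For large $M$, there are $m$ coordinates on whose subsets the color depends only on the size. Fixing the rest gives a nonconstant symmetric function in $\mathcal F_m$.

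Call a binary word $\sigma_0\cdots\sigma_m$ *allowed* if the function $\mathbf z\mapsto\sigma_{z_1+\dots+z_m}$ lies in $\mathcal F_m$. We have shown that there are arbitrarily long nonconstant allowed words. Fixing an argument deletes the first or last letter, so contiguous subwords of allowed words are allowed.

**Case 1: nonconstant allowed words contain arbitrarily long constant runs.** For each $d$, some allowed word of length $d+1$ is then constant except for its first or last letter. Its function has $|\tau|=1$, and differs from a constant with probability at most $\max\{p,1-p\}^d$. Lemma 4 with cliques gives the claim.

**Case 2: all runs in nonconstant allowed words have length at most $L$.** Consider the bi-infinite sequences whose subwords are all allowed and whose runs have length at most $L$. They form a compact, shift invariant set, which is nonempty by a diagonal argument. By the Krylov–Bogolyubov theorem, this set supports a stationary process $(\sigma_j)$.

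Let $\varrho$ be its spectral measure on $(-\pi,\pi]$, so that $\mathbb E\sigma_j\sigma_l=\int e^{i(j-l)\xi}\,d\varrho$. Then
$$\int|e^{i\xi}-1|^2\,d\varrho=\Pr(\sigma_0\ne\sigma_1)\ge1/L.$$
Hence $b:=\varrho(|\xi|\ge\xi_0)$ is positive for some $\xi_0\in(0,\pi]$.

Take $\Delta$ and $a$ from Lemma 5 with $D=d$, and put $\Lambda=\tau-\sum_ra_rJ_r$. The zero function shows that $|a_*|\le\Delta/2$, so $|\Lambda|\le\Delta$ on $\mathcal F_d$. For $d/4\le m\le d/2$, let $\phi_{m,\xi}(\mathbf z)=e^{i\xi(z_1+\dots+z_m)}$. The quantity $\Lambda(\sigma_{z_1+\dots+z_m})$ is linear in $\sigma_0,\dots,\sigma_m$. Therefore
$$\Delta^2\ge\mathbb E\,\Lambda(\sigma_{z_1+\dots+z_m})^2=\int\Big|e^{im\xi}-1-\sum_ra_rJ_r(\phi_{m,\xi})\Big|^2d\varrho.\tag{2}$$

The curve of $\phi_{m,\xi}$ is $(1-t+te^{i\xi})^m$. Put $x=v|e^{i\xi}-1|^2$, so that $|1-p+pe^{i\xi}|^2=1-x$. Since $\binom mr\le2^{-r}\binom dr$,
$$|\phi_{m,\xi}|_d^2=\sum_r\binom mr^2\binom dr^{-1}x^r(1-x)^{m-r}\le(1-x/2)^m.$$
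Let $x_0=v|e^{i\xi_0}-1|^2$. For $|\xi|\ge\xi_0$, the sum inside (2) has modulus at most
$$\|a\|_d\,|\phi_{m,\xi}|_d\le8\pi\sqrt n\,e^{-x_0d/16}.$$
This tends to zero if $c=x_0/16$.

On the same set, the average of $|e^{im\xi}-1|^2$ over $d/4\le m\le d/2$ tends uniformly to $2$. Averaging (2) over $m$ thus gives $\Delta^2\ge b$ for large $d$. By Lemma 5, $R(n,d)\ge\sqrt b/16-o(1)$. ∎

## Appendix F. Proof of Theorem 5

Exchanging treatment and control if necessary, assume $p<1/2$. Put $\lambda=p/(1-p)<1$. Constants $C$ below depend only on $p$. Note that $\varepsilon_k\le1$.

**Step 1: a functional inequality.** Let $f\in\mathcal F_m$, and let $\mathbf x\le\mathbf y$ be points of $[0,1]^m$. We call $t\mapsto f(\mathbf x+t(\mathbf y-\mathbf x))$ a *segment curve*. Independently for each $j$, fix argument $j$ to $1$ with probability $x_j$, fix it to $0$ with probability $1-y_j$, and otherwise leave it free. The resulting function lies in $\mathcal F$, and its expected curve is the segment curve.

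So the bound in (1) holds for segment curves. Take $\mathbf x=\mathbf c-\lambda\mathbf u$ and $\mathbf y=\mathbf c+\mathbf u$, with $\mathbf u\ge\mathbf 0$. This segment passes through $\mathbf c$ at $t=p$. Whenever both endpoints lie in $[0,1]^m$, we get
$$|f(\mathbf c+\mathbf u)-f(\mathbf c-\lambda\mathbf u)-Q_{\mathbf c}(\mathbf u)|\le\varepsilon_k,\tag{3}$$
where
$$Q_{\mathbf c}(\mathbf u)=a_*+\sum_{r\le k}\frac{a_r}{r!\,(1-p)^r}\,\frac{d^r}{ds^r}f(\mathbf c+s\mathbf u)\Big|_{s=0}.$$
For fixed $\mathbf c$, this is a polynomial of degree at most $k$ in $\mathbf u$. Restricting to a line shows that (3) also holds for every segment curve $h$, with scalars $c$ and $u\ge0$.

**Step 2: a modulus of continuity.** We claim that every segment curve satisfies
$$|h(t)-h(t')|\le\psi(|t-t'|),\qquad\psi(s):=\inf_k\{4\varepsilon_k+C(k+1)^2s\}.\tag{4}$$
Choose $j_0$ with $2^{-j_0}\le p/2$. Split $[0,1]$ into $[0,2^{-j_0}]$ and the intervals $[2^{-j-1},2^{-j}]$ for $0\le j<j_0$.

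For $t\in[2^{-j-1},2^{-j}]$, apply (3) with $c+u=t$, and average uniformly over $c\in[p2^{-j},2^{-j-1}]$. The other endpoint is $(c-pt)/(1-p)\in[0,1]$. For $t\in[0,2^{-j_0}]$, apply (3) with $c-\lambda u=t$, and average over $c\in[p/2,p]$. The other endpoint is $(c-(1-p)t)/p\in[0,1]$.

On each piece, we conclude that $h$ is within $\varepsilon_k$ of $A+Q$, where $Q$ is a polynomial of degree at most $k$. The term $A(t)$ is the average of $h$ over a window of fixed length whose position is affine in $t$. So $A$ takes values in $[0,1]$ and is $C$-Lipschitz.

It follows that $|Q|\le2$ on the piece. Markov's inequality for polynomials gives $|Q'|\le Ck^2$ there. Within a piece, therefore,
$$|h(t)-h(t')|\le2\varepsilon_k+C(k+1)^2|t-t'|.$$
Points closer than the length of the shortest piece lie in the same piece or in adjacent pieces. For all other pairs, (4) is trivial after enlarging $C$.

**Step 3: approximation on a smaller cube.** Fix $t\in[\lambda,1]$. Let $I_0=[t,1]$, and let $I_{j+1}$ be the interval of length $\lambda|I_j|$ immediately to the left of $I_j$. Let $c_j$ be the left endpoint of $I_j$. Then $c_j\ge(t-\lambda)/(1-\lambda)\ge0$. Define affine functions of $\mathbf z\in\{0,1\}^m$ by
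$$P_0=t\mathbf 1+(1-t)\mathbf z,\qquad P_{j+1}=c_j\mathbf 1-\lambda(P_j-c_j\mathbf 1).$$
We have $P_j\in I_j^m$. The centers $c_j\mathbf 1$ do not depend on $\mathbf z$. So by (3), each difference $f(P_j)-f(P_{j+1})$ is within $\varepsilon_k$ of a polynomial of degree at most $k$ in $\mathbf z$.

For any $J$, the segment from $c_J\mathbf 1$ to $c_J\mathbf 1+\lambda^{-J}(P_J-c_J\mathbf 1)$ is nondecreasing and lies in $[0,1]^m$. By (4), $f(P_J)$ is within $\psi(\lambda^J)$ of the constant $f(c_J\mathbf 1)$. Telescoping gives
$$\operatorname{dist}_k\big(\mathbf z\mapsto f(t\mathbf 1+(1-t)\mathbf z)\big)\le J\varepsilon_k+\psi(\lambda^J).\tag{5}$$

**Proof of (b).** If arguments can be flipped, then (3) holds without the condition $\mathbf u\ge\mathbf 0$, and (4) holds along all segments. Repeat Step 3 with $P_0=\mathbf z$ and every center equal to $\frac12\mathbf 1$. This gives
$$\operatorname{dist}_k(f)\le(J+4)\varepsilon_k+C(k+1)^2\lambda^J.$$
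Take $J=\lceil\log((k+2)^2/\varepsilon_k)/\log(1/\lambda)\rceil$, or let $J\to\infty$ if $\varepsilon_k=0$.

**Proof of (a).** By Theorem 1, $\varepsilon_k\to0$. Hence $\psi(s)\to0$ as $s\to0$. Choosing first $J$ and then $k$ large, we see that the left side of (5) tends to zero, uniformly in $f$ and in $t\in[\lambda,1]$. It remains to reach $t=0$.

Let $\mathcal H\subset C[0,1]$ be the closed, symmetric, convex hull of all segment curves. It is compact by (4) and the Arzelà–Ascoli theorem. We claim that any $h\in\mathcal H$ that vanishes on $[\lambda,1]$ vanishes everywhere.

Fix $u\ge0$. Let $\phi$ be a smooth probability density with compact support in $\{c:0<c-\lambda u,\ c+u<1\}$. Integrate the scalar form of (3) against $\phi$, integrate by parts, and use $|a_*|\le\varepsilon_k$. For every segment curve,
$$\Big|\int\phi(c)\big[h(c+u)-h(c-\lambda u)\big]dc-\sum_{r\le k}\frac{a_r(-u)^r}{r!\,(1-p)^r}\int\phi^{(r)}h\Big|\le2\varepsilon_k.$$
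The expression inside the absolute value is a continuous linear functional of $h$. So the inequality holds on all of $\mathcal H$.

Suppose $h\in\mathcal H$ vanishes on $[s,1]$, where $s\le\lambda$ is minimal. If $\phi$ is supported in $(s,1)$, the sum over $r$ is zero. Let $k\to\infty$, and then let $\phi$ concentrate at a point. We find that $h(c-\lambda u)=h(c+u)=0$ whenever $s<c\le c+u<1$ and $c-\lambda u>0$. If $s>0$, taking $c$ close to $s$ shows that $h$ vanishes on an interval extending below $s$. This contradicts minimality and proves the claim.

Fix $\delta>0$ and a dense sequence $t_1,t_2,\dots$ in $[\lambda,1]$. The compact sets
$$\{h\in\mathcal H:h(t_1)=\dots=h(t_L)=0,\ h(0)\ge\delta\}$$
decrease with $L$ and have empty intersection. So one of them is empty. By Lemma 2 and the symmetry of $\mathcal H$, there are numbers $b_*,b_1,\dots,b_L$ such that $|h(0)-b_*-\sum_lb_lh(t_l)|\le\delta$ on $\mathcal H$.

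Apply this to the segment from $\mathbf z$ to $\mathbf 1$. For every $f\in\mathcal F$ and every $\mathbf z$,
$$\Big|f(\mathbf z)-b_*-\sum_{l\le L}b_l\,f\big(t_l\mathbf 1+(1-t_l)\mathbf z\big)\Big|\le\delta.$$
By (5), $\limsup_k\sup_f\operatorname{dist}_k(f)\le\delta$. Since $\delta$ was arbitrary, (a) follows. ∎

## Appendix G. Proof of Theorem 6

Since $\omega$ is monotone, the series converges exactly when $\int_1^\infty\omega(x)x^{-2}dx$ does.

**Divergent case.** We use the following form of the Denjoy–Carleman theorem [22, Theorem 19.11]. Let $(M_r)$ be positive and log-convex, with
$$\int_1^\infty x^{-2}\log\sup_r(x^r/M_r)\,dx=\infty.$$
If a smooth function on $\mathbb R$ satisfies $|F^{(r)}|\le AB^rM_r$ for all $r\ge0$, and $F^{(r)}$ vanishes at one common point for all $r\ge0$, then $F=0$.

Put $M_r=\sup_{x\ge1}x^{r+2}e^{-\omega(x)}$. Divergence forces the slopes of the convex function $\omega(e^y)$ to tend to infinity. So the $M_r$ are finite, and they are log-convex by construction.

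For large $x$, let $s\ge2$ be a supporting slope at $y=\log x$, and put $r=\lfloor s\rfloor-2$. Then $e^{-\omega(x')}\le e^{-\omega(x)}(x/x')^s$ for all $x'\ge1$. This gives $M_r\le x^{r+3}e^{-\omega(x)}$. Hence $\log\sup_r(x^r/M_r)\ge\omega(x)-3\log x$, and the integral condition holds.

For $f\in\mathcal F^\omega$, define $F_f(\theta)=h_f((1+\cos\theta)/2)$. This function is within $e^{-\omega(\beta)}$ of a trigonometric polynomial of degree $\beta$. So its $j$th Fourier coefficient has modulus at most $e^{-\omega(|j|-1)}$ for $|j|\ge2$. Summing the differentiated series gives $|F_f^{(r)}|\le A2^rM_r$, with $A$ independent of $f$ and $r$.

Suppose that $\varepsilon_k\ge\varepsilon>0$ for all $k$. By Lemma 2, there are differences $u_k$ of members of $\mathcal F^\omega$ with $J_0(u_k)=\dots=J_k(u_k)=0$ and $\tau(u_k)\ge\varepsilon$. A subsequence of the $F_{u_k}$ converges, with all derivatives, to a function $F$ satisfying $|F^{(r)}|\le2A2^rM_r$.

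This limit and all its derivatives vanish at $\arccos(2p-1)$. Yet $F(0)-F(\pi)\ge\varepsilon$, which contradicts the Denjoy–Carleman theorem. Hence $\varepsilon_k\to0$, and Theorem 1 gives (a).

**Convergent case.** Put $\Omega(x)=\omega(x)+2\log x$ and $m_j=2\lceil\Omega(2^{j+1})\rceil$. Then $\sum_jm_j2^{-j}<\infty$. For each $j\ge j_0$, take $m_j$ independent uniform variables on $[-e2^{-j},e2^{-j}]$, and add them all. Choose $j_0$ so large that the sum is supported in $(-\arccos p,\arccos p)$.

The characteristic function of the sum is nonnegative, because each $m_j$ is even. For $2^j\le|\xi|\le2^{j+1}$, each factor at level $j$ has modulus at most $1/e$. So the characteristic function is $O(\xi^{-2}e^{-\omega(|\xi|)})$. The sum therefore has a continuous even density $\phi$, with $\phi(0)>0$.

Define $h$ on $[0,1]$ by $h((1+\cos\theta)/2)=\gamma\phi(\theta)$ for $\theta\in[0,\pi]$. Then $h(1)>0$, and $h$ vanishes on $[0,(1+p)/2]$. Truncating the cosine series of $\phi$ approximates $h$ by a polynomial of degree $\beta$, with error $O(\gamma e^{-\omega(\beta)})$. For a small enough $\gamma>0$, it follows that
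$$f(\mathbf z)=h\Big(\frac{z_1+\dots+z_d}d\Big)$$
lies in $\mathcal F^\omega$ for every $d$.

We have $\tau(f)=h(1)$. By Hoeffding's inequality, $\mathbb Ef^2\le e^{-(1-p)^2d/2}$. Apply Lemma 4 with cliques to the pair $0,f$, at $n=\lfloor e^{(1-p)^2d/4}\rfloor$. It bounds $R(n,d)$ below by a positive constant for large $d$. Together with the exponential upper bound from Lemma 1, this proves (b). ∎
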